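# THE DEPTH OF SEMI-CONVERGENCE AND THE SIGN OF THE RELAXATION PARAMETERS IN SIRT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the choice of relaxation parameters can lower the smallest error of the Simultaneous Iterative Reconstruction Technique (SIRT). The setting is that of tomography on increasingly fine grids: squared singular values of order $j^{-1/d}$ with $d>1$, nearly white Gaussian noise that dominates the finest scales, and an image whose spectral tail follows a power law. The parameters may depend on the data and on the exact solution, and may be as large as a small multiple of the grid size. For positive parameters we find the smallest error with its exact asymptotic constant. It is more than $2/e$ times the smallest error for a fixed parameter, and it misses the minimax rate. A single negative parameter improves the rate, and gives the minimax rate when $d<3$, which includes planar tomography. For $d\ge3$ no real parameters in the stated range do so. The lower bound for positive parameters extends to CGLS and, in order of magnitude for a worst-case image, to a class of Kaczmarz-type methods. The exact constant comes from a new extremal property of conjugate gradients.

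**Key words.** SIRT methods, semi-convergence, relaxation parameters, conjugate gradients, white noise, tomographic imaging

**AMS subject classifications.** 65F10, 65F22, 65R32

## 1. Introduction

When an iterative method is applied to a noisy ill-posed problem, the error typically falls to a minimum and then rises. Elfving, Nikazad, and Hansen [8] analyzed this semi-convergence for SIRT and proposed two relaxation strategies, $\Psi_1$ and $\Psi_2$, to restrain the propagated noise. In their experiments with a fixed parameter, its value strongly affected the position of the minimum but hardly affected its depth. This raises the question studied here: can any relaxation strategy produce a substantially better image?

Later work gave upper bounds for the noise-error of projected and block-iterative methods [6, 7, 16]. Our question needs lower bounds, which the classical analysis lacks, as Hansen and Hochstenbach point out in their statistical study [10]. Under white noise, optimal rates are known for spectral methods under suitable summability conditions [4]. Hucker and Reiß [11] prove them for CGLS (conjugate gradients for the normal equations) when the singular values decay like $j^{-\beta}$ with $\beta>1/2$. The planar Radon transform has $\beta=1/4$, and we shall see that the conclusion then fails. A related difficulty with white noise is known for Tikhonov regularization [14].

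We consider $b=A\bar x+\delta b$ with $A\in\mathbb R^{m\times n}$. The SIRT methods differ by a positive definite weight $M$. We absorb it by writing $A$ and $b$ for $M^{1/2}A$ and $M^{1/2}b$, and we scale so that $\|A\|=1$.

ALGORITHM SIRT. Starting from $x^0=0$, compute
$$x^{k+1}=x^k+\lambda_kA^T(b-Ax^k),\qquad k=0,1,2,\ldots.$$

Let $A$ have rank $p$, singular vectors $u_j,v_j$, and singular values $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_j=0$ for $p<j\le n$. Put
$$s_j=\sigma_j^2,\qquad \bar x_j=v_j^T\bar x,\qquad \Theta(t)=\sum_{s_j\le1/t}\bar x_j^2 .$$
We study a sequence of problems indexed by the grid size $N\to\infty$. The constants $d>1$, $\alpha>0$, $a>0$, and $K\ge1$ below do not depend on $N$.

* **(A1)** $p\le KN^d$, $s_j\le Kj^{-1/d}$ for all $j$, and $s_j\ge K^{-1}j^{-1/d}$ for $j\le N^d/K$.
* **(A2)** $\delta b$ is centered Gaussian with covariance between $\epsilon^2I$ and $K\epsilon^2I$.
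* **(A3)** $\bar x$ belongs to the class $\mathcal X$ defined by $\Theta(t)\le Kt^{-\alpha}$ for $0<t\le N$. Moreover, $t^\alpha\Theta(t)\to a$ whenever $t\to\infty$ and $t/N\to0$.
* **(A4)** $\epsilon^2N^{d-1}\to0$ and $R:=\epsilon^2N^{\alpha+d+1}\to\infty$.

The number $R$ measures the ratio of noise to signal at the finest scale. Section 4 verifies the assumptions, with $d=2$ and $\alpha=1$, for a tomography problem with an edge and a fixed relative noise level.

Fix $\gamma\in(0,1]$. A sequence of parameters is *classical* if $0\le\lambda_j\le2-\gamma$ and $\sum\lambda_j=\infty$. Fixed parameters in $(0,2)$ and the $\Psi_1$ and $\Psi_2$ strategies are classical for a suitable $\gamma$. A real sequence is *admissible* if
$$|\lambda_j|\le\Lambda:=N/(2D^4),\qquad D=36K^2 .$$
Let $E_\pm$ be the infimum of $\|x^k-\bar x\|$ over all $k$ and all admissible sequences. Let $E_+$ be the same infimum over nonnegative admissible sequences. Both are taken separately for each realization of the noise, so they cover adaptive rules and even rules that know $\bar x$.

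With $\nu^2=\mathbb E\|A^T\delta b\|^2\asymp\epsilon^2N^{d-1}$, define
$$T_+=\nu^{-2/(\alpha+2)}\asymp NR^{-1/(\alpha+2)},\qquad T_*=NR^{-1/(\alpha+d+1)},$$
$$T_\pm=\begin{cases}T_*,&d<3,\\ N(R\log R)^{-1/(\alpha+4)},&d=3,\\ NR^{-1/(\alpha+4)},&d>3.\end{cases}$$
By (A4), $1\ll T_+\ll T_\pm\le T_*\ll N$ for large $N$. Finally, put
$$g_\alpha=\frac{\Gamma(\alpha+1)}{2^\alpha},\qquad \rho_\alpha=\Gamma(\alpha+2)\Big(\frac2{\alpha+2}\Big)^{\alpha+1},$$
$$f(c)=\min_{\theta>0}\,(c\theta^{-\alpha}+\theta^2)=\Big(1+\frac2\alpha\Big)\Big(\frac{\alpha c}2\Big)^{2/(\alpha+2)},\qquad E_0^2=f(ag_\alpha)\,T_+^{-\alpha}.$$

**THEOREM 1.1.** *Assume* (A1)–(A4).

(a) *Uniformly over all classical sequences, $\inf_k\|x^k-\bar x\|/E_0\to1$ in probability.*

(b) *In probability, $E_+/E_0\to\kappa_\alpha:=\rho_\alpha^{1/(\alpha+2)}$, and $2/e<\kappa_\alpha<1$.*

(c) *Run any classical sequence until $t=\sum_{j<k}\lambda_j$ first reaches $T_\pm$, and then take one step with $\lambda_k=-t$. Then*
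$$\mathbb E\|x^{k+1}-\bar x\|^2\le CT_\pm^{-\alpha},$$
*uniformly over $\bar x\in\mathcal X$. Conversely, $E_\pm^2\ge cT_\pm^{-\alpha}$ with probability tending to one. Here $c,C>0$ do not depend on $N$.*

(d) *The minimax mean squared error over $\mathcal X$ has order $T_*^{-\alpha}$. Thus nonnegative admissible parameters never attain this rate, and real admissible parameters attain it if and only if $d<3$.*

For $\alpha=1$ we have $\kappa_1=(8/9)^{1/3}\approx0.961$. So the best positive strategy lowers the minimum by less than four percent, while one negative step lowers it by an unbounded factor.

Admissibility is a mild restriction. Any step that violates it begins or ends at an iterate whose error is of larger order than $E_0$ (Proposition 2.4). Some restriction is also necessary (Remark 2.5).

The rate in (d) is standard; compare [13]. The negative step makes the filter factors vanish to higher order at the origin, an idea that also underlies range-restricted methods such as MR-II [9]. Our contributions are the lower bounds over all strategies, the sharp constant, and the threshold $d=3$.

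Section 2 analyzes the two components of the error and proves the extremal property of CGLS. Section 3 proves Theorem 1.1 and its extensions to CGLS and block-iterative methods. Section 4 treats the tomography example.

## 2. Analysis of the error

Constants in $\lesssim$ and $\asymp$ are independent of $N$, of $k$, and of the parameters. We take $N$ large throughout. "With high probability" means with probability tending to one, and $o_P(1)$ denotes a term tending to zero in probability.

### 2.1. The iterates in the SVD basis

For the $k$th iterate write
$$P(s)=\prod_{j<k}(1-\lambda_js),\qquad \phi=1-P,\qquad t=-P'(0)=\sum_{j<k}\lambda_j .$$
We call $t$ the *total relaxation*. With $\xi_j=u_j^T\delta b$ and $\hat x_j=u_j^Tb/\sigma_j$, we have for $j\le p$
$$v_j^Tx^k=\phi(s_j)\hat x_j,\qquad v_j^T(x^k-\bar x)=-P(s_j)\bar x_j+\phi(s_j)\frac{\xi_j}{\sigma_j}. \tag{2.1}$$
The last two terms are the iteration-error and the noise-error. For $j>p$ only the iteration-error is present. Classical parameters satisfy $|1-\lambda_js|\le e^{-\gamma\lambda_js/2}$ on $[0,1]$, so that
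$$|P(s)|\le e^{-\gamma ts/2},\qquad 0\le s\le1. \tag{2.2}$$

By (A1), at most $C\min(z,N)^d$ of the $s_j$ exceed $1/z$. Summation over dyadic intervals therefore gives, for $1\le T\le N/2$ and a fixed integer $q\ge1$,
$$\mathbb E\sum_{j\le p}\min(1,Ts_j)^{2q}\,\frac{\xi_j^2}{s_j}\lesssim V_q(T):=\epsilon^2T^{2q}\int_T^Nz^{d-2q}\,dz . \tag{2.3}$$
Similarly, for $\bar x\in\mathcal X$ and fixed $c>0$,
$$\sum_je^{-cTs_j}\bar x_j^2\le\Theta(T)+\sum_{i\ge0}e^{-c2^i}\Theta(2^{-i-1}T)\lesssim T^{-\alpha}. \tag{2.4}$$
The scales in Section 1 are chosen so that
$$\nu^2T_+^2=T_+^{-\alpha},\qquad V_2(T_\pm)\asymp T_\pm^{-\alpha},\qquad V_q(T_*)\asymp T_*^{-\alpha}\quad(2q>d+1). \tag{2.5}$$

For lower bounds we use the *bands*
$$I_i=\{j:\ D^{-i-1}<s_j\le D^{-i}\},\qquad 0\le i\le i_N,$$
where $i_N$ is the largest integer with $D^{i_N+1}\le N$. By (A1),
$$|I_i|\ge(D^{i+1}/K)^d-1-(KD^i)^d\ge D^{id}.$$

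The noise is the sum of a $\mathcal N(0,\epsilon^2I)$ vector and an independent Gaussian vector. Condition on the latter, and apply Anderson's inequality [2], which says that shifting a centered Gaussian cannot increase the probability of a centered ball. Since $\Pr(\chi^2_r\le r/2)\le e^{-r/16}$, we obtain $\sum_{I_i}(u_j^Tb)^2\ge\epsilon^2|I_i|/2$ except with probability $e^{-|I_i|/16}$. A union bound shows that, with high probability,
$$\sum_{j\in I_i}\hat x_j^2\ge\tfrac12\epsilon^2D^{i(d+1)}\qquad\text{for all }i\le i_N\text{ with }D^i\ge T_+ . \tag{2.6}$$
This event does not involve the parameters. On it, the last band $I=I_{i_N}$ satisfies
$$\frac1N<s_j<\frac{D^2}N,\qquad \sum_{I}\hat x_j^2\gtrsim\epsilon^2N^{d+1}=RN^{-\alpha},\qquad \sum_I\bar x_j^2\lesssim N^{-\alpha}. \tag{2.7}$$

### 2.2. The smallest iteration-error for a given total relaxation

Section 2.3 will show that, for positive parameters, the noise-error depends asymptotically only on $t$. We therefore minimize the iteration-error for given $t$, with no limit on the number or size of the steps. This subsection does not use (A1)–(A4).

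Let $\mathcal P_\tau$ be the set of all finite products $\prod(1-\lambda_js)$ with $\lambda_j\ge0$ and $\sum\lambda_j\le\tau$. Let $\mu$ be a finite positive measure on $(0,1]$ with $r\le\infty$ points of support, and put
$$J(P)=\int P^2\,d\mu,\qquad \langle F,G\rangle=\int FG\,s^2\,d\mu .$$
For $k\le r$, let $Q_k$ be the polynomial of degree $k$ with $Q_k(0)=1$ that is orthogonal to all polynomials of lower degree. The zeros of these polynomials lie in $(0,1]$ and interlace [18]. Hence $\tau_k=-Q_k'(0)$ is strictly increasing and $\tau_k\ge k$. Set $\tau_\infty=\infty$, and define
$$Q^\tau=(1-\theta)Q_{k-1}+\theta Q_k\quad\text{for}\quad\tau=(1-\theta)\tau_{k-1}+\theta\tau_k,\quad0<\theta\le1 .$$

**THEOREM 2.1.** *For $0<\tau<\tau_r$, the polynomial $Q^\tau$ belongs to $\mathcal P_\tau$ and is the unique minimizer of $J$ on $\mathcal P_\tau$.*

For $\mu=\sum_{j\le p}\bar x_j^2\delta_{s_j}$, the $Q_k$ are the residual polynomials of CGLS with exact data. Thus the polygon through the CGLS iterates minimizes the Euclidean error among all noise-free SIRT runs with positive parameters and the same total relaxation.

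It is well known that each CGLS iterate can be produced by positive gradient steps; see, e.g., [1]. The interpolated path, with $-P'(0)$ as its regularization parameter, is taken from [11]. In [12] its prediction error is compared with that of gradient flow up to constants.

*Proof.* Fix an integer $\ell>\tau+1$, and minimize $J$ over the compact simplex of $\ell$ nonnegative parameters with sum at most $\tau$. Let $P$ be a minimizer, and let $\lambda_1,\dots,\lambda_k$ be its positive parameters. It suffices to show that $P=Q^\tau$, since $\ell$ can be arbitrarily large. Note that $J(P)>0$, because a member of $\mathcal P_\tau$ vanishing on the support of $\mu$ would have total relaxation at least $\tau_r$.

The positive parameters are distinct. Indeed, if $P=(1-\lambda s)^2W$, then replacing $\lambda,\lambda$ by $\lambda+h,\lambda-h$ changes $J$ by
$$-2h^2\int s^2(1-\lambda s)^2W^2\,d\mu+O(h^4),$$
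which is negative for small $h\ne0$.

The first-order conditions give a multiplier $\omega\ge0$, equal to zero unless the sum of the parameters is $\tau$, such that
$$\int sP\,\frac{P}{1-\lambda_js}\,d\mu=\omega\quad(1\le j\le k),\qquad \int sP^2\,d\mu\le\omega\quad\text{if }k<\ell . \tag{2.8}$$
These conditions exclude $k=0$. The $k$ polynomials $P/(1-\lambda_js)$ form a basis for the polynomials of degree less than $k$, and each equals one at the origin. Hence
$$\int sPF\,d\mu=\omega F(0)\qquad\text{whenever }\deg F<k. \tag{2.9}$$
Taking $F$ divisible by $s$ shows that $P$ is orthogonal to all polynomials of degree at most $k-2$. As $J(P)>0$, this forces $k\le r$ and
$$P=(1-\theta)Q_{k-1}+\theta Q_k$$
for some real $\theta$.

The leading coefficient $c_k$ of $Q_k$ has sign $(-1)^k$, as does that of $P$, so $\theta>0$. Consequently $\tau\ge-P'(0)>\tau_{k-1}\ge k-1$. Thus $k<\ell$, and the inequality in (2.8) applies. It gives $\omega>0$, so $-P'(0)=\tau$. Combined with (2.9) for $F=1$, it also gives
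$$0\ge\int sP(P-1)\,d\mu=\Big\langle P,\frac{P-1}s\Big\rangle=\theta(1-\theta)\frac{c_k}{c_{k-1}}\langle Q_{k-1},Q_{k-1}\rangle .$$
Since $c_k/c_{k-1}<0$, we conclude that $\theta\le1$, and so $P=Q^\tau$. ∎

We now evaluate the minimum for a power law.

**LEMMA 2.2.** *There are numbers $\tau_\ell\to\infty$ and polynomials $F_\ell\in\mathcal P_1$ such that*
$$e_\ell:=\int_0^{\tau_\ell}F_\ell(y)^2\,d(y^\alpha)\to\rho_\alpha g_\alpha,\qquad |F_\ell(y)|\le e^{2\sqrt{(\alpha+2)y}}\quad(y\ge0).$$
*Moreover, for every $\theta>0$ and $F\in\mathcal P_\theta$,*
$$\int_0^{\tau_\ell/\theta}F(y)^2\,d(y^\alpha)\ge e_\ell\,\theta^{-\alpha}. \tag{2.10}$$

*Proof.* Take $d\mu=\alpha s^{\alpha-1}ds$. The orthogonal polynomials are the Jacobi polynomials [18]
$$Q_\ell(s)=\sum_{i=0}^\ell\frac{(-\ell)_i(\ell+\alpha+2)_i}{(\alpha+2)_i\,i!}s^i,\qquad\tau_\ell=\frac{\ell(\ell+\alpha+2)}{\alpha+2},$$
where $(z)_i$ is the rising factorial. Put $F_\ell(y)=Q_\ell(y/\tau_\ell)$, so that $e_\ell=\tau_\ell^\alpha J(Q_\ell)$. Theorem 2.1 applied to $F(\tau_\ell s/\theta)$ gives (2.10). The $i$th coefficient of $F_\ell$ is at most $(\alpha+2)^i/(i!)^2$ in modulus, which gives the pointwise bound.

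Let $w_\ell=\ell!/(\alpha+2)_\ell$. Then
$$\mathcal M(z):=\int_0^1Q_\ell(s)s^{z-1}ds=w_\ell\,\frac{(\alpha+2-z)_\ell}{(z)_{\ell+1}} .$$
Indeed, the integral is a polynomial of degree at most $\ell$ divided by $(z)_{\ell+1}$. It vanishes at $z=\alpha+2,\dots,\alpha+\ell+1$ by orthogonality, and its residue at $z=0$ is one.

Orthogonality also allows us to replace one factor $Q_\ell$ in $J(Q_\ell)$ by $1-\tau_\ell s$. Therefore
$$J(Q_\ell)=\alpha\big(\mathcal M(\alpha)-\tau_\ell\mathcal M(\alpha+1)\big)=w_\ell^2\Big(1+\frac{2\tau_\ell}{\alpha+1}\Big).$$
Since $w_\ell\sim\Gamma(\alpha+2)\ell^{-\alpha-1}$ and $\tau_\ell\sim\ell^2/(\alpha+2)$,
$$e_\ell\to\frac{2\,\Gamma(\alpha+2)^2}{(\alpha+1)(\alpha+2)^{\alpha+1}}=\rho_\alpha g_\alpha.\qquad∎$$

### 2.3. The noise-error

We return to (A1)–(A4). Near the minimum of the error, the iteration-error comes from $s_j\asymp1/T_+$. Because $d>1$, the noise-error comes from much smaller $s_j$. This separation allows an expansion that is uniform in the parameters.

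**PROPOSITION 2.3.** *Let $T=T_+$ and fix $L,U>0$. Write $\theta=t/T$ and $F(y)=P(y/T)$. Uniformly over all nonnegative parameters with $\theta\le L$,*
$$T^\alpha\sum_{Ts_j\le U}\big(v_j^T(x^k-\bar x)\big)^2=a\int_0^UF^2\,d(y^\alpha)+\theta^2+o_P(1). \tag{2.11}$$
*If also $|F(y)|\le Ce^{-cy}$ on $[0,T]$, with fixed $C,c>0$, then* (2.11) *holds with $U=T$. Its left-hand side is then $T^\alpha\|x^k-\bar x\|^2$.*

*Proof.* Let $\mu_N=T^\alpha\sum_j\bar x_j^2\delta_{Ts_j}$. By (A3), $\mu_N[0,y]\to ay^\alpha$ for each $y>0$, and $\mu_N[0,y]\le Ky^\alpha$ for $y\ge1$. For fixed $h>0$ we claim that
$$T^\alpha\sum_{Ts_j>h}\frac{\xi_j^2}{s_j}=o_P(1),\qquad T^{\alpha+2}\sum_{0<Ts_j\le h}s_j\xi_j^2=1+o_P(1). \tag{2.12}$$
The first expression has mean $O(\epsilon^2T^{\alpha+d+1})=O((T/N)^{d-1})$. For the second, the full sum $\|A^T\delta b\|^2$ has mean $\nu^2=T^{-\alpha-2}$ and variance at most $2K\epsilon^2\nu^2=o(\nu^4)$. The omitted terms have mean $O(\epsilon^2T^{d-1})=o(\nu^2)$. This proves (2.12).

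The $i$th coefficient of $F$ is at most $L^i/i!$ in modulus. Hence the functions $F$ are uniformly bounded and uniformly Lipschitz on $[0,U]$, and $1-F(y)=\theta y+O(y^2)$ there.

Split the sum in (2.11) at $Ts_j=h$ and use (2.1). On $h<Ts_j\le U$, the noise-error is negligible by (2.12), and the iteration-error contributes
$$\int_{(h,U]}F^2\,d\mu_N=a\int_h^UF^2\,d(y^\alpha)+o(1),$$
uniformly in $F$. On $Ts_j\le h$, the scaled squared norm of the iteration-error is $O(h^\alpha)+o(1)$. The noise-error there has components $(\theta+O(h))T\sigma_j\xi_j$, so its scaled squared norm is $\theta^2+O(h)+o_P(1)$. The cross terms are controlled by the Cauchy–Schwarz inequality. Letting first $N\to\infty$ and then $h\to0$ proves (2.11).

Under the additional bound on $F$, the indices with $Ts_j>U$ contribute at most $2C^2\int_{y>U}e^{-2cy}d\mu_N+o_P(1)$. This integral and $\int_U^TF^2d(y^\alpha)$ tend to zero as $U\to\infty$, uniformly in $N$. ∎

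The next result deals with large total relaxation and with inadmissible steps.

**PROPOSITION 2.4.** *There is a constant $c>0$ such that, for each fixed $L\ge1$, the following hold with high probability.*

(a) *All nonnegative admissible parameters with $t\ge LT_+$ give $\|x^k-\bar x\|^2\ge cL^2T_+^{-\alpha}$.*

(b) *For all real parameters, if $|\lambda_k|>\Lambda$, then $x^k$ or $x^{k+1}$ has squared error at least $c\epsilon^2N^{d+1}$. This is of order $R^{2/(\alpha+2)}E_0^2$.*

*Proof.* We use only the last band $I$ and (2.7). In case (a), $0\le\lambda_is_j\le1$ for $j\in I$. Thus
$$\phi(s_j)\ge1-e^{-ts_j}\ge1-e^{-LT_+/N}\ge\frac{LT_+}{2N}.$$
The component of $x^k$ on $I$ has squared norm $\gtrsim L^2T_+^2\epsilon^2N^{d-1}\asymp L^2T_+^{-\alpha}$. That of $\bar x$ is $o(T_+^{-\alpha})$.

In case (b), let $\phi$ and $\phi^+$ be the filters of $x^k$ and $x^{k+1}$. Then $\phi^+-\phi=\lambda_ks(1-\phi)$, and $|\lambda_k|s_j\ge1/(2D^4)$ on $I$. Hence $\phi(s_j)^2+\phi^+(s_j)^2\gtrsim1$ on $I$. So one of the two iterates has squared norm $\gtrsim RN^{-\alpha}$ on $I$, whereas $\bar x$ has $O(N^{-\alpha})$. ∎

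**REMARK 2.5.** With unrestricted positive parameters one can interpolate any filter on a finite spectrum. Let $W$ have simple zeros exactly at the distinct positive $s_j$, with $W(0)=1$, and let $\deg G<\deg W$. For large $C$, the polynomial $(1-Cs)W+sG$ has one zero near each zero of $W$ and one near $1/C$. All its zeros are therefore real and positive, while its values $s_jG(s_j)$ can be prescribed.

## 3. Choice of relaxation parameters

### 3.1. Positive parameters

*Proof of Theorem* 1.1(a) *and* (b). Let $T=T_+$. By Proposition 2.4(a), for a sufficiently large fixed $L$ we need only consider $\theta=t/T\le L$.

For classical parameters, $F(y)-e^{-\theta y}\to0$ on bounded intervals, uniformly over the parameters. So (2.11) bounds $T^\alpha\|x^k-\bar x\|^2$ from below by
$$\min_{0\le\theta\le L}\Big(a\int_0^Ue^{-2\theta y}d(y^\alpha)+\theta^2\Big)-o_P(1).$$
As $U\to\infty$ the integral increases to $g_\alpha\theta^{-\alpha}$. By compactness, the minimum increases to $f(ag_\alpha)$.

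Conversely, stop when $t/T$ first reaches the minimizer of $ag_\alpha\theta^{-\alpha}+\theta^2$. By (2.2), the second part of Proposition 2.3 applies, and the scaled squared error is $f(ag_\alpha)+o_P(1)$. This proves (a).

For the lower bound in (b), fix $\ell$ and $\theta_0>0$, and take $U=\tau_\ell/\theta_0$. With $\theta'=\max(\theta,\theta_0)$ we have $F\in\mathcal P_{\theta'}$. By (2.10) and (2.11),
$$T^\alpha\|x^k-\bar x\|^2\ge ae_\ell(\theta')^{-\alpha}+(\theta')^2-\theta_0^2-o_P(1)\ge f(ae_\ell)-\theta_0^2-o_P(1).$$
Letting $\ell\to\infty$ and $\theta_0\to0$ gives $T^\alpha E_+^2\ge f(a\rho_\alpha g_\alpha)-o_P(1)$.

For the upper bound, let $\theta_1$ minimize $a\rho_\alpha g_\alpha\theta^{-\alpha}+\theta^2$, and fix $h>0$ and $\ell$. Take $\lceil h\theta_1T\rceil$ steps with $\lambda=1$, followed by the $\ell$ steps that produce the factor $F_\ell(\theta_1Ts)$. These parameters are admissible because $\theta_1T=o(N)$. On $[0,T]$,
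$$|F(y)|\le e^{-h\theta_1y}|F_\ell(\theta_1y)|.$$
By Lemma 2.2 this bound decays exponentially, so the second part of Proposition 2.3 applies. It bounds the scaled squared error by
$$a\theta_1^{-\alpha}\Big(e_\ell+\int_{\tau_\ell}^\infty e^{-2hy+4\sqrt{(\alpha+2)y}}\,d(y^\alpha)\Big)+(1+h)^2\theta_1^2+o_P(1).$$
Letting $\ell\to\infty$ and then $h\to0$ shows that $T^\alpha E_+^2\to f(a\rho_\alpha g_\alpha)=\kappa_\alpha^2f(ag_\alpha)$ in probability.

Finally, put $z=\alpha+2$. Stirling's lower bound gives $\rho_\alpha\ge\sqrt{\pi z/2}\,(2/e)^z$, so $\kappa_\alpha>2/e$. Also $\rho_0=1$, and the inequality $\Gamma'(z)/\Gamma(z)<\log z-1/(2z)$ gives
$$\frac{d}{d\alpha}\log\rho_\alpha<\log2-1+\frac1{2z}<0 .$$
Hence $\kappa_\alpha<1$. ∎

The same lower bound holds for CGLS applied to the noisy data, with no admissibility condition.

**COROLLARY 3.1.** *Under* (A1)–(A4), *the smallest error among all CGLS iterates, started from zero, is at least $(\kappa_\alpha-o_P(1))E_0$.*

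*Proof.* The residual polynomial $P$ of a CGLS iterate $x$ has positive zeros. If $t=-P'(0)\le\Lambda$, then $x$ is produced by nonnegative admissible parameters, and its error is at least $E_+$.

Suppose that $t>\Lambda$, and put $r_j=u_j^T(b-Ax)$. Nemirovskii's inequality, in the form given by [11, Proposition 4.6 and Lemma 4.7], states that $\sum_{j\le p}r_j^2\le\sum_{j\le p}e^{-ts_j}(u_j^Tb)^2$. Hence
$$\sum_{j\le p}r_j^2\le\sum_{j\le p}e^{-\Lambda s_j}(\sigma_j\bar x_j+\xi_j)^2 .$$
By (2.4), $\sum e^{-\Lambda s_j}s_j\bar x_j^2\lesssim N^{-\alpha-1}=o(\epsilon^2N^d)$. Further, $\mathbb E\sum_{j\le p}\xi_j^2\lesssim\epsilon^2N^d$. On the last band, $1-e^{-\Lambda s_j}\gtrsim1$, and $\sum_I\xi_j^2\gtrsim\epsilon^2N^d$ with high probability, as in (2.6). Therefore, with high probability and for all such iterates at once,
$$\epsilon^2N^d\lesssim\sum_{j\le p}(\xi_j^2-r_j^2)\le2\|A^T\delta b\|\,\|x-\bar x\|\le4\nu\|x-\bar x\| .$$
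The middle inequality uses $r_j=\xi_j-\sigma_jv_j^T(x-\bar x)$. Thus $\|x-\bar x\|^2\gtrsim\epsilon^2N^{d+1}\gg E_0^2$. ∎

### 3.2. One negative parameter

The dominant noise in a classical iterate is $tA^T\delta b$. A step with parameter $-t$ cancels this term, while the damping (2.2) keeps the iteration-error small. For a fixed parameter, the result of this step can be written in terms of the unmodified iterates as
$$(k+1)x^k-kx^{k+1}.$$

More generally, expand $1/P=\sum_{i\ge0}h_is^i$ at the origin, and put $P_q=P\sum_{i<q}h_is^i$. Let $x^{k,q}$ be the vector obtained from (2.1) with $P_q$ in place of $P$. Since $h_0=1$ and $h_1=t$, the case $q=2$ is the negative step.

**PROPOSITION 3.2.** *Assume* (A1) *and* (A2), *and let $\bar x\in\mathcal X$, $q\geq 2$ be fixed, and $1\le T\le N/2$. Stop a classical sequence, which may depend on the data, when $t$ first reaches $T$. Then*
$$\mathbb E\|x^{k,q}-\bar x\|^2\lesssim T^{-\alpha}+V_q(T).$$

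*Proof.* We have $T\le t\le3T$. The $h_i$ are the complete symmetric polynomials in the parameters, so $0\le h_i\le t^i$. By (2.2),
$$|P_q(s)|\le(1+ts)^{q-1}e^{-\gamma ts/2}\lesssim e^{-\gamma Ts/4},\qquad0\le s\le1 .$$
If $ts\le1/2$, then $0<P\le1$ and
$$0\le1-P_q=P\sum_{i\ge q}h_is^i\le2(ts)^q.$$
Hence $|1-P_q(s)|\lesssim\min(1,Ts)^q$ on $[0,1]$. These bounds are deterministic, and the claim follows from (2.1), (2.3), and (2.4). ∎

With $q=2$ and $T=T_\pm$, relation (2.5) gives the upper bound in Theorem 1.1(c). With $2q>d+1$ and $T=T_*$, it shows that the minimax mean squared error is $O(T_*^{-\alpha})$. For $d=3$ one can take $q=3$, which amounts to appending the complex conjugate parameters $-\frac12\big(t\pm \mathrm i\,(t^2+2\sum\lambda_j^2)^{1/2}\big)$.

For completeness we recall the matching minimax lower bound. Choose a band with $D^i\asymp T_*$. Let $\bar x_j=\pm c\epsilon/\sigma_j$ on $I_i$, with independent uniform signs, and let $\bar x_j=0$ elsewhere. Then $\|\bar x\|^2\asymp c^2\epsilon^2T_*^{d+1}=c^2T_*^{-\alpha}$, and $\bar x\in\mathcal X$ for small fixed $c$. Under white noise of variance $\epsilon^2$, any estimator gets each sign wrong with probability at least $\Pr(\mathcal N(0,1)>c)$. Additional independent noise cannot help. So the Bayes risk is $\gtrsim T_*^{-\alpha}$.

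### 3.3. Arbitrary real parameters

It remains to show that further negative steps cannot improve the rate. The reason is the expansion
$$\log P(s)=-ts-\tfrac12Ss^2-\cdots,\qquad S=\sum_{j<k}\lambda_j^2 .$$
Real parameters can cancel in $t$, but not in $S$.

**PROPOSITION 3.3.** *Under* (A1)–(A4), *$E_\pm^2\gtrsim T_\pm^{-\alpha}$ with high probability.*

*Proof.* Let $T=T_\pm$. For admissible parameters put
$$w=\min\{\Lambda,\max(|t|,\sqrt S)\},$$
so that $|\lambda_j|\le w$ for all $j<k$. We distinguish two cases according to a constant $L\ge1$, which is fixed in the first case.

*Case 1: $w\ge LT$.* For $0<s\le1/(2w)$ define
$$\psi(s)=-\frac{\log P(s)}s=\sum_j\int_0^1\frac{\lambda_j\,dz}{1-z\lambda_js}.$$
Then $\psi(0)=t$ and $\frac29S\le\psi'\le2S$. If $s\le|t|/(4S)$, it follows that $|\psi|\ge|t|/2\ge2Ss$. If $s\ge9|t|/S$, it follows that $\psi\ge Ss/9\ge|t|$. In both ranges,
$$|\psi(s)|\ge\tfrac19\max(|t|,Ss)\ge\tfrac19w^2s,$$
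and hence
$$|\phi(s)|\ge1-e^{-(ws)^2/9}\ge\frac{(ws)^2}{10}.$$

The interval between the two ranges is empty or has endpoints in the ratio $36\le D$. So it meets at most two bands. There are at least three bands with $2w\le D^i$ and $i\le i_N$, since $2w\le2\Lambda<D^{i_N-2}$. Summing (2.6) over these bands, with at most two omitted, gives
$$\sum_{s_j\le1/(2w)}(v_j^Tx^k)^2\gtrsim\epsilon^2w^4{\sum_i}'D^{i(d-3)}\gtrsim V_2(w).$$
Here we used that deleting two terms from a geometric sum with at least three terms and a fixed ratio changes it by a bounded factor.

For $w\le N/2$, the order of $V_2(w)/\epsilon^2$ is $w^{d+1}$, $w^4\log(N/w)$, or $w^4N^{d-3}$, according as $d<3$, $d=3$, or $d>3$. In each case,
$$V_2(w)\gtrsim(w/T)^2V_2(T)\gtrsim L^2T^{-\alpha},$$
with constants independent of $L$. The corresponding component of $\bar x$ has squared norm $\Theta(2w)\le KT^{-\alpha}$. For a sufficiently large fixed $L$, the triangle inequality gives $\|x^k-\bar x\|^2\ge T^{-\alpha}$.

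*Case 2: $w<LT$.* Since $LT<\Lambda$ for large $N$, both $|t|$ and $\sqrt S$ are less than $LT$. Put $r=1/(4LT)$. For complex $s$ with $|s|\le r$,
$$|\log P(s)|\le|ts|+S|s|^2\le\tfrac5{16},$$
and so $|\phi(s)|\le1/2$. By Cauchy's estimate, $\phi(s)=\sum_{i\ge1}c_is^i$ with $|c_i|\le r^{-i}$.

Let $z=\sum_{s_j\le r/2}\bar x_jv_j$. By (A3), $\|z\|^2=\Theta(8LT)\asymp T^{-\alpha}$. From (2.1),
$$z^Tx^k\le\tfrac12\|z\|^2+Y,\qquad Y=\sum_{i\ge1}r^{-i}\Big|\sum_{0<s_j\le r/2}s_j^{i-1/2}\bar x_j\xi_j\Big| .$$
The random variable $Y$ does not depend on the parameters. Its mean satisfies
$$\mathbb EY\le\sqrt K\,\epsilon\|z\|\sum_{i\ge1}r^{-i}(r/2)^{i-1/2}\lesssim\epsilon\sqrt T\,\|z\|=o(\|z\|^2),$$
because $\epsilon^2T\lesssim T^{-d}V_2(T)\asymp T^{-d-\alpha}$. With high probability $Y\le\|z\|^2/4$. Then $z^T(\bar x-x^k)\ge\|z\|^2/4$, so $\|x^k-\bar x\|\ge\|z\|/4$ for all parameters in this case. ∎

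This completes the proof of Theorem 1.1.

### 3.4. Block-iterative methods

One might hope to avoid the loss by using the equations sequentially. Consider
$$x^{k+1}=x^k+A^TW_k(b-Ax^k),\qquad x^0=0, \tag{3.1}$$
where the $W_k$ are deterministic and positive semidefinite, and $H_k=A^TW_kA$ satisfies $\|H_k\|\le2-\gamma$.

We assume that the steps form *balanced sweeps*. This means that there are indices $0=k_0<k_1<\cdots$, numbers $0=t_0\le t_1\le\cdots$, and a fixed $K'$ such that
$$\frac{t_l}{K'}I\preceq\sum_{k<k_l}W_k\preceq t_lI,\qquad t_{l+1}-t_l\le K'N .$$
For example, suppose that $A$ has $O(N^d)$ rows of comparable norms. Then Kaczmarz's method qualifies, with any ordering and any relaxation parameter in $(0,2-\gamma]$ for each sweep.

Write $x^k=X_kb$ and $Z_k=I-X_kA=(I-H_{k-1})\cdots(I-H_0)$. The factors need not commute, so we replace filter factors by a trace inequality. Its proof uses the triangular form of a sweep; compare [5].

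**LEMMA 3.4.** *Let $H=\sum_{i<k}H_i$, and let $\sigma_j(\cdot)$ denote the $j$th largest singular value. For $1\le 2j-1\le n$,*
$$\operatorname{tr}(I-Z_k^TZ_k)\ge\gamma j\,\sigma_{2j-1}(H)\exp\Big(-\frac{2\operatorname{tr}H}{\gamma j}\Big).$$

*Proof.* Let $C$ and $Y$ be the block columns with blocks $H_i^{1/2}$ and $H_i^{1/2}Z_i$, respectively. Since $I-(I-H_i)^2\succeq\gamma H_i$, telescoping gives $I-Z_k^TZ_k\succeq\gamma Y^TY$. Since $Z_i=I-\sum_{l<i}H_lZ_l$, we have $GY=C$, where $G$ is the identity plus the strictly lower block triangular part of $CC^T$.

Let $\Delta=\operatorname{diag}(H_i)$. The symmetric part of $G$ is $I+\frac12(CC^T-\Delta)\succeq I-\frac12\Delta$. By the Fan–Hoffman inequality [3], the ordered singular values of a matrix dominate the ordered eigenvalues of its symmetric part. As $\det G=1$,
$$\sum_{\sigma_i(G)>1}\log\sigma_i(G)=-\sum_{\sigma_i(G)<1}\log\sigma_i(G)\le-\log\det(I-\tfrac12\Delta)\le\frac{\operatorname{tr}H}\gamma .$$
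Thus $\sigma_j(G)\le\exp(\operatorname{tr}H/(\gamma j))$. The claim follows from $\sigma_{2j-1}(C)\le\sigma_j(G)\sigma_j(Y)$, $C^TC=H$, and $\operatorname{tr}Y^TY\ge j\sigma_j(Y)^2$. ∎

**THEOREM 3.5.** *Assume* (A1), (A2), *and* (A4). *For each large $N$ there is an image $\bar x\in\mathcal X$ such that every method* (3.1) *with balanced sweeps satisfies*
$$\mathbb E\|x^{k_l}-\bar x\|^2\gtrsim T_+^{-\alpha}\qquad\text{for all }l.$$

*Proof.* Since the bands are nonempty, there is an index $J$ with $s_J\le\gamma/(4T_+)$ and $s_J\asymp1/T_+$. Take $\bar x=s_J^{\alpha/2}v_J\in\mathcal X$, and write $k=k_l$. By (A2),
$$\mathbb E\|x^k-\bar x\|^2\ge\|\bar x-X_kA\bar x\|^2+\epsilon^2\|X_k\|_F^2 .$$

Suppose first that $t_l\le T_+$. For any right-hand side $b$, with $r=b-Ax^i$,
$$\|x^{i+1}\|^2-\|x^i\|^2\le2b^TW_ir-\gamma r^TW_ir\le\gamma^{-1}b^TW_ib .$$
Hence $\|X_k\|^2\le t_l/\gamma$, and so $\|X_kA\bar x\|\le\|\bar x\|/2$. The first term is therefore at least $s_J^\alpha/4\asymp T_+^{-\alpha}$.

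Otherwise, let $l'\le l$ be the first sweep with $t_{l'}>T_+$, so that $t_{l'}\lesssim N$. Apply Lemma 3.4 at $k_{l'}$ with $j=\lfloor N^d/(2K)\rfloor$. There $\operatorname{tr}H\lesssim N^d$ and $\sigma_{2j-1}(H)\gtrsim T_+/N$. The trace in the lemma is nondecreasing in $k$, because each $I-H_i$ is a contraction. Thus
$$T_+N^{d-1}\lesssim\operatorname{tr}(I-Z_k^TZ_k)\le2\operatorname{tr}(X_kA)\le2\|X_k\|_F\|A\|_F .$$
Since $\|A\|_F^2\asymp N^{d-1}$, we obtain $\epsilon^2\|X_k\|_F^2\gtrsim\nu^2T_+^2=T_+^{-\alpha}$. ∎

## 4. An example from tomography

Let $\mathcal R$ be the Radon transform on the unit disk, with each ray weighted by the reciprocal of its length. This is the continuous form of Cimmino's weighting. After normalization, $\mathcal R^*\mathcal R$ has the eigenvalue $1/(\ell+1)$ on the $(\ell+1)$-dimensional space of Zernike polynomials of degree $\ell$ [17, Chapter IV].

Restrict $\mathcal R$ to polynomials of degree less than $N$, and sample it at $N$ equally spaced directions and $N$ Gauss–Chebyshev offsets of the second kind; compare [15]. The quadrature is exact for the weighted norm of the projections. The resulting matrix, with $m=N^2$ rows, therefore has exactly the above eigenvalues for $\ell<N$, and (A1) holds with $d=2$.

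By Weyl's inequality, (A1) also holds for any Galerkin discretization of rank $O(N^2)$ whose distance from $\mathcal R$ in the operator norm is $O(N^{-1/2})$. The case $d=3$ corresponds to the X-ray transform over all lines in space.

In the polynomial model, $\Theta(t)$ is the squared distance from $\bar x$ to the polynomials of degree less than $t-1$. Let $\bar x$ be the projection of the indicator of a smaller concentric disk. Its Zernike coefficients are the Legendre coefficients of a step function, and the asymptotics of Legendre polynomials [18] give (A3) with $\alpha=1$.

Add white noise of a fixed relative level to the weighted data. Then $\epsilon\asymp1/N$, and (A2) and (A4) hold. Table 4.1 evaluates Theorem 1.1 for this problem and for smoother images satisfying (A3). By Proposition 2.4(b), an inadmissible step here begins or ends with an error of order at least $\sqrt N$.

TABLE 4.1. *Order of the smallest error in planar tomography at a fixed relative noise level.*

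| $\alpha$ | Ratio $\kappa_\alpha$ of best positive to fixed parameter | Positive admissible parameters | One negative step (minimax) |
|---|---|---|---|
| 1 | 0.961 | $N^{-1/6}$ | $N^{-1/4}$ |
| 2 | 0.931 | $N^{-1/4}$ | $N^{-2/5}$ |
| 4 | 0.889 | $N^{-1/3}$ | $N^{-4/7}$ |
| general | $\rho_\alpha^{1/(\alpha+2)}$ | $N^{-\alpha/(2\alpha+4)}$ | $N^{-\alpha/(\alpha+3)}$ |

These are asymptotic statements in which the number of projections grows with the grid. They do not predict the gain for a small problem with few projections, such as the one in [8].

## 5. Conclusion

Under (A1)–(A4), the depth of the semi-convergence minimum is asymptotically the same for all classical relaxation strategies, in agreement with the observation in [8]. Long positive steps within the admissible range can reduce it by the factor $\kappa_\alpha$ and no further, and CGLS obeys the same lower bound. This common error level is not optimal. One negative step attains the best rate available to real admissible parameters, and that rate is minimax exactly when $d<3$. Our upper bounds use stopping indices that depend on the smoothness and the noise level. Data-driven stopping and nonnegativity constraints are not treated here.
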